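\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{remark}{Remark}
\newcommand{\Lt}{\tilde L}
\newcommand{\J}{\mathcal J}
\newcommand{\V}{\mathcal V}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title{A Short Convergence Proof for Proximal Methods in Non-convex Non-smooth Regularized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse models are often trained by stochastic proximal methods with a penalty that is neither convex nor smooth. Liang, Tong, Ding, Pan and Bi gave convergence guarantees for three such methods under arbitrary sampling. We give a short, self-contained proof of their main theorem, on ProxSARAH, at the same stepsize and with the constant $24$ reduced to $12$. A proximal step minimizes the objective plus a smooth, strongly convex function. Bounding the minimum of this function from both sides controls the subgradient at the new point. The resulting one-step inequality is then summed, and the accumulated variance cancels. The same inequality proves their guarantees for ProxSGD and ProxSPIDER.
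\end{abstract}

\begin{IEEEkeywords}
Proximal gradient methods, variance reduction, arbitrary sampling.
\end{IEEEkeywords}

\section{Introduction}

When a model has many more features than it needs, a penalty such as $l_p$ with $0\le p<1$ can select the useful ones. Training then takes the form
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^d}F(x):=f(x)+r(x),\qquad f=\frac1n\sum_{i=1}^n f_i,
\end{equation}
with smooth, possibly non-convex losses $f_i$ and a regularizer $r$ that may even be discontinuous. Progress is measured by
\[
\delta(x):=\dist\big(0,\hat\partial F(x)\big),
\]
where $\hat\partial F$ is the Fr\'echet subdifferential. The aim is a random point with $E[\delta(x)]\le\epsilon$.

Xu, Jin and Yang \cite{xjy} showed that such a point costs $O(\epsilon^{-4})$ gradient evaluations with mini-batch proximal SGD, and $O(n+\sqrt n\,\epsilon^{-2})$ with a recursive gradient estimator. Liang et al.\ \cite{liang} extended this analysis to arbitrary sampling (AS). Their main result \cite[Theorem V.4]{liang} concerns $\J$ epochs of ProxSARAH-AS, each of $m$ steps, at the stepsize $\eta=1/(4\Lt+2mQ/\Lt)$. It states that
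\begin{equation}\label{eq:target}
\frac1{m\J}\sum_{j=1}^{\J}\sum_{t=1}^m E[\delta(x^{(j)}_{t+1})^2]
\le\Big(24\Lt+\frac{4mQ}{\Lt}\Big)\frac{\Delta}{m\J}.
\end{equation}
Here $\Lt$ is the average smoothness constant, $Q$ measures the sampling variance, and $\Delta$ is the initial objective gap.

The proofs in \cite{xjy,liang} expand the squared norm of a subgradient and estimate the cross terms one at a time. This leaves a multiple of $\|x_{t+1}-x_t\|^2$ in the upper bound. A second stochastic argument is then needed to bound the sum of these squared step lengths, and its result is substituted into the first. Our proof needs neither the expansion nor the second argument.

\subsection{Contributions}
\begin{itemize}
\item We prove \eqref{eq:target} with $12\Lt$ in place of $24\Lt$, for every proper sampling and with no added assumption (Theorem~\ref{th:sarah}). The proof sums one deterministic inequality (Lemma~\ref{lem:step}) and applies the standard variance bound once. That bound is also proved here (Lemmas~\ref{lem:sample} and~\ref{lem:var}).
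\item The other two convergence theorems of \cite{liang} follow in a few lines, again with smaller constants (Theorems~\ref{th:sgd} and~\ref{th:spider}). This also closes a gap in each of their original proofs (Remarks~\ref{rem:sgd} and~\ref{rem:spider}).
\end{itemize}

\subsection{Other related work}

\noindent\textbf{Surrogate functions.}
The function $H$ in Lemma~\ref{lem:step} is the difference between the proximal model and the objective. For exact gradients, the idea of bounding stationarity through the smoothness of this difference comes from Mairal's analysis of first-order surrogates \cite{mairal}. Related one-step estimates are known for the difference-of-convex algorithm \cite{akz}, and have been transferred to proximal gradient descent \cite{rpg}. The additional observation here is that a gradient error $e$ puts the minimum of $H$ at most $\|e\|^2/(2\mu)$ below its current value, where $\mu$ is the strong convexity constant of $H$.

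\noindent\textbf{Variance reduced methods.}
The recursive estimator and its variance bound are due to the SARAH and SPIDER papers \cite{sarah,spider}. Their arbitrary-sampling form is due to Horv\'ath and Richt\'arik \cite{hr}. Keeping a squared step length in order to cancel the variance is a familiar device, used for example in the analysis of PAGE \cite{page}. Descent estimates like \eqref{eq:young} below are also standard \cite{xjy,grs,nyst}. For momentum methods, Gao, Rodomanov and Stich \cite{grs} bound stationarity by splitting the gradient into three terms. That step is short, but it loses a constant factor that \eqref{eq:target} does not allow.

\section{Preliminaries}

\noindent\textbf{Notations.}
Norms are Euclidean and $[n]=\{1,\dots,n\}$. A vector $w$ belongs to $\hat\partial F(z)$ if
\[
F(y)-F(z)\ge\langle w,y-z\rangle+o(\|y-z\|)\quad\text{as }y\to z.
\]
The set of minimizers of $y\mapsto r(y)+\frac1{2\eta}\|y-u\|^2$ is written $\prox_{\eta r}(u)$. For each method, $\Delta$ is the value of $F$ at the starting point minus $\inf F$.

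\subsection{Assumptions}

\begin{assumption}\label{as}
The function $F$ is bounded below, the sets $\prox_{\eta r}(u)$ are nonempty, and each $\nabla f_i$ is $L_i$-Lipschitz, with $\Lt:=\frac1n\sum_iL_i>0$.
\end{assumption}

Liang et al.\ also assume $\|\nabla f_i\|\le G_i$. The main theorem will not need this. Integrating the $\Lt$-Lipschitz map $\nabla f$ along a segment gives the usual estimate
\begin{equation}\label{eq:smooth}
|f(y)-f(u)-\langle\nabla f(u),y-u\rangle|\le\tfrac{\Lt}2\|y-u\|^2 .
\end{equation}
Ties in a proximal step may be broken by any fixed rule. A run then has finitely many outcomes, so no question of integrability arises.

\section{Sampling Techniques}

A sampling is a random set $S\subset[n]$. Put $p_i=\Pr(i\in S)$, $\mathbf P_{ik}=\Pr(i,k\in S)$ and $b=E|S|$. We assume that $S$ is \emph{proper}, meaning that every $p_i>0$. As in \cite{hr,liang}, let $v$ be any vector with
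\begin{equation}\label{eq:v}
\mathbf P-pp^\top\preceq\Diag(p_1v_1,\dots,p_nv_n).
\end{equation}
The diagonal entries show that $v_i\ge0$. Define
\[
Q=\sum_{i=1}^n\frac{v_iL_i^2}{n^2p_i}.
\]
For a uniform subset of size $b$ one may take $v_i=\frac{n-b}{n-1}$. If the indices are included independently, one may take $v_i=1-p_i$ \cite{hr}. In all the methods below, each new set is drawn independently of the past.

\begin{lemma}[\cite{hr}]\label{lem:sample}
For fixed $\xi_1,\dots,\xi_n\in\mathbb R^d$, the error $Z=\sum_{i\in S}\frac{\xi_i}{np_i}-\frac1n\sum_{i=1}^n\xi_i$ satisfies
\[
E[Z]=0,\qquad E\|Z\|^2\le\sum_{i=1}^n\frac{v_i\|\xi_i\|^2}{n^2p_i}.
\]
\end{lemma}

\begin{proof}
Working coordinatewise, assume $d=1$. Then $Z=\sum_i(\mathbf 1_{i\in S}-p_i)a_i$ with $a_i=\xi_i/(np_i)$. Hence $E[Z]=0$ and $E[Z^2]=a^\top(\mathbf P-pp^\top)a\le\sum_ip_iv_ia_i^2$.
\end{proof}

\section{The Minibatch ProxSGD with Arbitrary Sampling}

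Starting from $x_1$, ProxSGD-AS draws a copy $S_t$ of $S$ for $t=1,\dots,T$ and sets
\[
g_t=\sum_{i\in S_t}\frac{\nabla f_i(x_t)}{np_i},\qquad
x_{t+1}\in\prox_{\eta r}(x_t-\eta g_t).
\]

\subsection{Unified analysis of ProxSGD-AS}

The following lemma allows any vector $g$ as the gradient estimate, so it applies to all three methods.

\begin{lemma}[One proximal step]\label{lem:step}
Let Assumption~\ref{as} hold and let $0<\eta<1/\Lt$. Put $\mu=\frac1\eta-\Lt$ and $M=\frac1\eta+\Lt$. For $x,g\in\mathbb R^d$ and $z\in\prox_{\eta r}(x-\eta g)$, write $e=g-\nabla f(x)$ and $D=F(x)-F(z)$. Then
\begin{equation}\label{eq:a}
\delta(z)^2\le2MD+\frac M\mu\|e\|^2.
\end{equation}
If $\eta\le1/(4\Lt)$, then also
\begin{equation}\label{eq:b}
\delta(z)^2+\Lt\big(\tfrac1\eta-4\Lt\big)\|z-x\|^2
\le\big(\tfrac2\eta+4\Lt\big)D+2\|e\|^2.
\end{equation}
\end{lemma}

\begin{proof}
By definition, $z$ minimizes $F+H$, where
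\[
H(y)=\tfrac1{2\eta}\|y-x+\eta g\|^2-f(y).
\]
Thus $F(y)-F(z)\ge H(z)-H(y)$ for all $y$. Letting $y\to z$, and taking $y=x$, we get respectively
\begin{equation}\label{eq:opt}
-\nabla H(z)\in\hat\partial F(z),\qquad D\ge H(z)-H(x).
\end{equation}
Since $\nabla H(x)=e$, estimate \eqref{eq:smooth} gives, for all $y$,
\begin{align}
H(y)&\ge H(x)+\langle e,y-x\rangle+\tfrac\mu2\|y-x\|^2,\label{eq:low}\\
H(y)&\le H(z)+\langle\nabla H(z),y-z\rangle+\tfrac M2\|y-z\|^2.\nonumber
\end{align}
Minimizing over $y$ in both lines yields
\[
H(x)-\frac{\|e\|^2}{2\mu}\le\inf H\le H(z)-\frac{\|\nabla H(z)\|^2}{2M}.
\]
Together with \eqref{eq:opt}, this proves \eqref{eq:a}.

Next, \eqref{eq:opt}, \eqref{eq:low} at $y=z$, and Young's inequality give
\begin{align}
2\Lt D&\ge2\Lt\langle e,z-x\rangle+\Lt\mu\|z-x\|^2\nonumber\\
&\ge\Lt(\mu-3\Lt)\|z-x\|^2-\tfrac13\|e\|^2.\label{eq:young}
\end{align}
If $\eta\le1/(4\Lt)$, then $M/\mu\le\frac53$, so adding \eqref{eq:young} to \eqref{eq:a} proves \eqref{eq:b}.
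\end{proof}

\begin{theorem}[Convergence of ProxSGD-AS]\label{th:sgd}
Let Assumption~\ref{as} hold and let $c=\eta\Lt\in(0,1)$. Then
\begin{align*}
\frac1T\sum_{t=1}^TE[\delta(x_{t+1})^2]
&\le\frac{1+c}{1-c}\cdot\frac1T\sum_{t=1}^TE\|g_t-\nabla f(x_t)\|^2\\
&\quad+\frac{2+2c}{\eta}\cdot\frac\Delta T.
\end{align*}
\end{theorem}

\begin{proof}
Sum \eqref{eq:a} over the steps and take expectations. The terms $D$ telescope to at most $\Delta$.
\end{proof}

\begin{remark}\label{rem:sgd}
Theorem IV.2 of \cite{liang} requires $c<\frac12$ and has the larger coefficients $\frac{1+4c-2c^2}{c(1-2c)}$ and $\frac{2+4c+4c^2}{\eta(1-2c)}$. Its statement prints $x_T$, but its proof concerns the average above. That proof replaces $g_t$ by its mean in an inner product with $x_{t+1}-x_t$, although this step depends on $g_t$. Inequality \eqref{eq:a} holds for every outcome, so no such replacement is needed.
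\end{remark}

\section{The ProxSARAH with Arbitrary Sampling}

ProxSARAH-AS starts from $\tilde x^1$ and runs epochs $j=1,\dots,\J$. We omit the superscript $(j)$ within an epoch. Epoch $j$ sets $x_0=x_1=\tilde x^j$ and $\V_0=\nabla f(x_0)$. For $t=1,\dots,m$ it draws a copy $S_t$ of $S$ and computes
\begin{equation}\label{eq:alg}
\begin{aligned}
\V_t&=\V_{t-1}+\sum_{i\in S_t}\frac{\nabla f_i(x_t)-\nabla f_i(x_{t-1})}{np_i},\\
x_{t+1}&\in\prox_{\eta r}(x_t-\eta\V_t).
\end{aligned}
\end{equation}
The next epoch starts from $\tilde x^{j+1}=x_{m+1}$.

\subsection{Unified analysis of ProxSARAH-AS}

Write $e_t=\V_t-\nabla f(x_t)$. Here $e_0=0$, but we keep this term for use in Section~\ref{sec:spider}.

\begin{lemma}[\cite{sarah,spider,hr}]\label{lem:var}
Let Assumption~\ref{as} hold, and let $\V_0$ be any estimate chosen before $S_1$ is drawn. For $1\le t\le m$,
\[
E\|e_t\|^2\le E\|e_0\|^2+Q\sum_{k=1}^mE\|x_{k+1}-x_k\|^2.
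\]
\end{lemma}

\begin{proof}
Condition on everything before the draw of $S_t$. This fixes $x_t$, $x_{t-1}$ and $e_{t-1}$. The increment $e_t-e_{t-1}$ is the mean-zero error $Z$ of Lemma~\ref{lem:sample} for $\xi_i=\nabla f_i(x_t)-\nabla f_i(x_{t-1})$. Since $\|\xi_i\|\le L_i\|x_t-x_{t-1}\|$,
\[
E\|e_t\|^2\le E\|e_{t-1}\|^2+Q\,E\|x_t-x_{t-1}\|^2.
\]
Iterate this and use $x_1=x_0$.
\end{proof}

We can now prove the main theorem, which implies \eqref{eq:target}.\footnote{The statements of Theorems V.4 and VI.3 in \cite{liang} have an undefined $\hat L$ in the stepsize. Their proofs use $\Lt$, as we do.}

\begin{theorem}[Convergence of ProxSARAH-AS]\label{th:sarah}
Let Assumption~\ref{as} hold, and put
\[
\eta=\frac1{4\Lt+2mQ/\Lt},\qquad K=12\Lt+\frac{4mQ}{\Lt}.
\]
Then, for every proper sampling and all $m,\J\ge1$,
\[
\frac1{m\J}\sum_{j=1}^{\J}\sum_{t=1}^mE[\delta(x^{(j)}_{t+1})^2]\le\frac{K\Delta}{m\J}.
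\]
\end{theorem}

\begin{proof}
At this stepsize, \eqref{eq:b} reads
\begin{multline*}
\delta(x_{t+1})^2+2mQ\|x_{t+1}-x_t\|^2\\
\le K\big(F(x_t)-F(x_{t+1})\big)+2\|e_t\|^2.
\end{multline*}
Sum over $t=1,\dots,m$, take expectations, and apply Lemma~\ref{lem:var}. The term $2mQ\sum_tE\|x_{t+1}-x_t\|^2$ appears on both sides and cancels, leaving
\begin{multline}\label{eq:epoch}
\sum_{t=1}^mE[\delta(x_{t+1})^2]\\
\le K\,E[F(\tilde x^j)-F(\tilde x^{j+1})]+2m\,E\|e_0\|^2.
\end{multline}
Since $e_0=0$, summing over $j$ finishes the proof.
\end{proof}

\subsection{ProxSARAH with uniform and independent sampling}

Let $x_R$ be chosen uniformly from the $m\J$ points $x^{(j)}_{t+1}$ in the theorem. For uniform sampling, put $\kappa=n\sum_iL_i^2/(\sum_iL_i)^2$. For independent sampling with $p_i=bL_i/\sum_kL_k$, assumed to lie in $(0,1]$, put $\kappa=1$.

\begin{corollary}[Number of epochs]
In both cases, $E[\delta(x_R)]\le\epsilon$ whenever
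\[
\J\ge\Big(12+\frac{4\kappa m}{b}\Big)\frac{\Lt\Delta}{m\epsilon^2}.
\]
\end{corollary}

\begin{proof}
Both samplings have $v_i\le1$, which gives $Q\le\kappa\Lt^2/b$. Apply Theorem~\ref{th:sarah} and Jensen's inequality.
\end{proof}

\begin{remark}
Liang et al.\ charge $n+mb$ oracle calls per epoch, one for each index used. With that convention, and ignoring rounding, the choice $m=3b=\sqrt{3n}$ costs $8\sqrt3\,(1+\kappa)\sqrt n\,\Lt\Delta/\epsilon^2$. For $\kappa=1$ the constant is $16\sqrt3$, just below the value $28$ announced in \cite{liang}.
\end{remark}

\section{The ProxSPIDER with Arbitrary Sampling}\label{sec:spider}

ProxSPIDER-AS also uses the recursion \eqref{eq:alg}, but begins each epoch with
\[
\V_0=\sum_{i\in S'}\frac{\nabla f_i(x_0)}{np_i'}.
\]
Here $S'$ is a fresh draw from a second proper sampling, whose parameters $\mathbf P',p',v'$ satisfy \eqref{eq:v}.

\begin{theorem}[Convergence of ProxSPIDER-AS]\label{th:spider}
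Let Assumption~\ref{as} hold, and suppose that $\|\nabla f_i\|\le G_i$ for all $i$. Put $Q'=\sum_i\frac{v_i'G_i^2}{n^2p_i'}$. With $\eta$ and $K$ as in Theorem~\ref{th:sarah},
\[
\frac1{m\J}\sum_{j=1}^{\J}\sum_{t=1}^mE[\delta(x^{(j)}_{t+1})^2]\le\frac{K\Delta}{m\J}+2Q'.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:sample}, applied conditionally on $x_0$, gives $E\|e_0\|^2\le Q'$ in every epoch. Insert this in \eqref{eq:epoch} and sum over $j$.
\end{proof}

\begin{remark}\label{rem:spider}
This is Theorem VI.3 of \cite{liang} with $12\Lt$ in place of $24\Lt$. The proof there rests on Lemma VI.2 of that paper, which bounds the expected squared step lengths by the expected decrease of $F$ alone. In deriving it, a term $mQ'/(2\Lt)$ is given the wrong sign and then dropped. The lemma fails when $r=0$, the epoch starts at a global minimizer, and $\V_0\ne0$ with positive probability: the iterate moves, but $F$ cannot decrease. The proof above shows that the claimed noise term $2Q'$ is nevertheless correct.
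\end{remark}

\section{Conclusion}

A proximal step with an inexact gradient minimizes $F+H$, where $H$ is smooth and strongly convex whatever the regularizer is. The two quadratic bounds on $H$ control stationarity in terms of the objective decrease and the gradient error. With the standard variance recursion, this proves the main theorem of \cite{liang} and its two companion theorems, without a separate estimate on the step lengths.

\end{document}
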